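\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Res}{\operatorname{Res}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\title{How hard is it to recognize a $k$-cooperative system up to a linear change of coordinates?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-dimensional nonlinear system is $k$-cooperative if its Jacobian has a certain sign pattern. The dynamical consequences of this property survive a change of coordinates, but the sign pattern does not. Weiss and Margaliot showed how to detect $k$-cooperativity up to permutations and sign changes, and asked about more general transformations.

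We study this question for polynomial systems and all linear transformations. It is NP-hard for every fixed~$k$, already for cubic systems. However, for $2\le k\le n-2$ there is a randomized polynomial-time algorithm for systems whose Jacobian has a nonconstant part of bounded corank, on a polyhedral state-space given by generators. It finds $k$-cooperative coordinates with a strongly connected influence graph whenever they exist. For $k=1$ the same task is NP-hard even when the corank is zero.

For Lotka-Volterra systems whose interaction matrix has bounded corank, the algorithm also covers all smooth changes of coordinates that work for every vector of growth rates.
\end{abstract}

\section{Introduction}
The asymptotic behavior of a model can sometimes be deduced from the signs of its interactions. Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
on an open convex set $\Omega\subseteq\R^n$, and let $J(x)$ be the Jacobian of~$f$. If $J(x)$ is always Metzler then the system is cooperative. Under an irreducibility assumption, almost all its bounded solutions then approach the set of equilibria~\cite{smithbook}.

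Weiss and Margaliot~\cite{wm} placed cooperativity in a hierarchy. The system is \emph{$k$-cooperative} if its variational system preserves the set of vectors with at most $k-1$ sign variations. Strongly $2$-cooperative systems have a Poincar\'e-Bendixson property in every dimension: a compact omega limit set without equilibria is a periodic orbit~\cite{wm}. This builds on the theory of monotone cyclic feedback systems~\cite{mps,mpsell}. The irreducibility assumptions in these results require, in particular, a strongly connected influence graph.

The conclusions do not depend on the coordinates, whereas the hypothesis is a sign pattern of~$J$. This motivates the next problem, which is Problem~1 of~\cite{source} with every nonsingular matrix allowed.

\begin{Problem}\label{prob}
Given~\eqref{eq:sys} and~$k$, decide whether some nonsingular~$T$ makes the system for $y=Tx$ $k$-cooperative.
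\end{Problem}

Smith~\cite{smithnote} treated $k=1$ and signature matrices. Ref.~\cite{source} gives a graph-theoretic test for $2\le k\le n-2$ and signed permutations, and ends by proposing the study of more general transformations. Related work addresses the similarity of a single matrix to a Metzler Hessenberg matrix~\cite{gr}, the numerical search for invariant polyhedral cones~\cite{kf}, the undecidability of the existence of a common invariant cone in discrete time~\cite{protasov}, and the hardness of making a network monotone by deleting few edges~\cite{desz}. We are not aware of earlier results on the complexity of Problem~\ref{prob}. Direct quantifier elimination involves $n^2$ unknowns and gives only an exponential bound.

We prove that Problem~\ref{prob} is NP-hard. Unless $\mathrm P=\mathrm{NP}$, the test in~\cite{source} therefore has no efficient extension to all linear transformations. We also identify a source of the difficulty. Call the least corank in the span of the matrices $J(x)-J(y)$ the \emph{defect} of~$f$. For polynomial systems of bounded defect on a polyhedron, and $2\le k\le n-2$, $k$-cooperative coordinates with a strongly connected graph can be found in randomized polynomial time. For $k=1$ this is NP-hard even at defect zero. In this sense, hidden $2$-cooperativity is easier to detect than hidden cooperativity.

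Section~\ref{sec:pre} collects definitions and classical tools. Section~\ref{sec:main} states and proves the three main theorems. Section~\ref{sec:app} considers nonlinear changes of coordinates for Lotka-Volterra systems.

\section{Preliminaries}\label{sec:pre}
We write $[i,j]$ for $\{i,\dots,j\}$ and $A'$ for the transpose of~$A$. A polynomial vector field is given as a list of monomials with rational coefficients and exponents in unary. Running times are in the bit model.

\subsection{$k$-bases}
Let $M_1$ be the set of $n\times n$ Metzler matrices, and let $M_{n-1}:=\{-DAD : A\in M_1\}$, where $D:=\diag(1,-1,1,\dots)$. For $k\in[2,n-2]$, put $\eps:=(-1)^{k-1}$ and let $M_k$ consist of the matrices with $\eps a_{1n},\eps a_{n1}\ge0$, with $a_{ij}\ge0$ for $|i-j|=1$, and with $a_{ij}=0$ for $1<|i-j|<n-1$. The system~\eqref{eq:sys} is $k$-cooperative iff $J(x)\in M_k$ for all $x\in\Omega$~\cite{wm}.

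\begin{Definition}
A basis $e_1,\dots,e_n$ of~$\R^n$ is a \emph{$k$-basis} for~$f$ if the matrix of $J(x)$ in this basis lies in~$M_k$ for all $x\in\Omega$. Its \emph{influence graph} has an edge $j\to i$ when $i\ne j$ and entry $(i,j)$ of this matrix is not identically zero. The basis is \emph{irreducible} if this graph is strongly connected.
\end{Definition}

Thus, $T$ solves Problem~\ref{prob} iff the columns of~$T^{-1}$ form a $k$-basis. For $k\in[2,n-2]$ the condition reads
\begin{equation}\label{eq:ring}
J(x)e_p=b_p(x)e_{p-1}+a_p(x)e_p+\ell_p(x)e_{p+1},
\end{equation}
with $b_p,\ell_p\ge0$ on~$\Omega$, where $e_0:=\eps e_n$ and $e_{n+1}:=\eps e_1$. It is preserved by positive scalings, by reversing the basis, and by rotating it to $e_2,\dots,e_n,\eps e_1$.

\begin{Fact}\label{f:types}
Let $k\in[2,n-2]$. A $k$-basis is irreducible iff, after rotations and a reversal, either (C)~no $\ell_p$ vanishes identically, or (P)~none of $\ell_1,\dots,\ell_{n-1},b_2,\dots,b_n$ does.
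\end{Fact}

Indeed, both conditions are sufficient. Conversely, if neither directed cycle is complete, then some edges $j\to j+1$ and $i+1\to i$ are missing. No edge leaves the cyclic interval from $i+1$ to~$j$, so irreducibility forces $i=j$ for every such pair. A rotation yields~(P).

\begin{Definition}
Let $\N:=\Span\{J(x)-J(y):x,y\in\Omega\}$. The \emph{defect} of~$f$ is $\min_{W\in\N}\dim\ker W$.
\end{Definition}

For example, the defect is zero if $J(x)-J(y)$ is nonsingular for one pair $x,y$. For polynomial~$f$, the space~$\N$ is spanned by the coefficient matrices of the nonconstant monomials in~$J$.

\subsection{Two classical tools}
\begin{Fact}[\cite{collins,bpr}]\label{f:cad}
For a fixed number of real variables, the following take polynomial time: eliminating quantifiers, and computing a cylindrical decomposition adapted to given semialgebraic sets, with a defining formula and an algebraic sample point for every cell. The nonempty fibers of a cell over its initial coordinates are connected.
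\end{Fact}

A \emph{Jacobi sequence} consists of monic polynomials $Q_0,\dots,Q_d$ in~$s$, with $\deg Q_j=j$ and $Q_{-1}:=0$, such that
\begin{equation}\label{eq:rec}
sQ_j=Q_{j+1}+a_jQ_j+b_jQ_{j-1},\quad j\in[0,d-1],
\end{equation}
and $b_1,\dots,b_{d-1}>0$. We say that a polynomial \emph{alternates} on a finite subset of~$\R$ if it has strictly opposite signs at consecutive points.

\begin{Fact}[\cite{wendroff}]\label{f:jac}
In a Jacobi sequence, $Q_d$ has simple real roots and $Q_{d-1}$ alternates on them. Conversely, let $\chi$ be monic with $d$ simple real roots and degree~$d$. Any $w$ of degree less than~$d$ that alternates on these roots is a multiple of~$Q_{d-1}$ in a Jacobi sequence with $Q_d=\chi$.
\end{Fact}

By~\eqref{eq:rec}, in $\R[s]/(Q_d)$ we have, for $w=Q_{d-1}$ and $r\le d$,
\begin{equation}\label{eq:W}
\begin{split}
W_r&:=\Span\{w,sw,\dots,s^{r-1}w\}\\
&\phantom{:}=\Span\{Q_{d-r},\dots,Q_{d-1}\}.
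\end{split}
\end{equation}

\section{Main Results}\label{sec:main}
In the first result, $\Omega$ is the nonempty interior of a polyhedron given by a list of rational generating points and rays. This includes $\R^n$, the open orthant, and open simplices.

\begin{Theorem}\label{t:alg}
Fix $h\ge0$. There is a randomized polynomial-time algorithm that takes such an~$\Omega$, a polynomial vector field of defect at most~$h$, and $k\in[2,n-2]$. It returns either ``no'' or an irreducible $k$-basis with real algebraic entries. If an irreducible $k$-basis exists, it returns one with probability at least~$1/2$.
\end{Theorem}

Unless $\mathrm{NP}=\mathrm{RP}$, neither the bound on the defect nor the restriction on~$k$ can be removed.

\begin{Theorem}\label{t:hard}
Fix $k\ge2$. For cubic vector fields on $\Omega=\R^n$, with $n\ge k+2$, it is NP-hard to decide whether a $k$-basis exists, and also whether an irreducible $k$-basis exists.
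\end{Theorem}

\begin{Theorem}\label{t:one}
For $k=1$ and for $k=n-1$, both decision problems are NP-hard for cubic vector fields of defect zero on $\Omega=\R^n$.
\end{Theorem}

\subsection{Systems of bounded defect}
Throughout this subsection $k\in[2,n-2]$. The first step confines the unknown basis vectors to a family with a bounded number of parameters. It relies on $J$ being a Jacobian rather than an arbitrary family of matrices.

\begin{Lemma}\label{l:param}
Let $f$ have defect at most~$h$. In randomized polynomial time one can compute a polynomial map $\Phi:\R^t\to\R^n$, with $t$ depending only on~$h$, such that the following holds. For any fixed $k$-basis, with probability at least~$1/2$ the image of~$\Phi$ contains all scalar multiples of the vectors of this basis and of its dual basis.
\end{Lemma}
\begin{proof}
Put $H:=h+7$. Let $X_0,\dots,X_3$ be combinations of a rational basis of~$\N$ with independent uniform coefficients in $[1,16n^2]$. Let $W(\alpha):=\sum_i\alpha_iX_i$.

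For the analysis, use the coordinates~$y$ of the $k$-basis, with indices modulo~$n$. Component~$i$ of the vector field depends only on $y_{i-1},y_i,y_{i+1}$. Hence, in the Jacobian, the coefficient matrix of a monomial containing~$y_p$ vanishes outside rows $p-1,p,p+1$.

Fix~$j$. Expand a member of~$\N$ of corank at most~$h$ in these coefficient matrices, and delete every term whose row~$j$ or column~$j$ is nonzero. A deleted term has a nonzero row in $[j-1,j+1]$, so it vanishes outside rows $[j-3,j+3]$. We obtain $Y\in\N$ of corank at most~$H$ whose row~$j$ and column~$j$ are zero.

Let $r:=\dim\N e_j\le3$, and identify $\N e_j$ with~$\R^r$. Let $\Delta_i$ be the determinant of $X_0e_j,\dots,X_re_j$ with $X_ie_j$ omitted (an empty determinant is one). Put $Z:=\sum_{i=0}^r(-1)^i\Delta_iX_i$. Then $Ze_j=0$, and the entries of~$Z$ have degree at most four in the random coefficients. If $X_0=Y$ and $X_1e_j,\dots,X_re_j$ are independent, then $Z$ is a nonzero multiple of~$Y$. Thus, when $n>H$, some minor of~$Z$ of order $n-H$ is a nonzero polynomial of degree at most~$4n$. By the Schwartz-Zippel lemma~\cite{schwartz}, $Z$ has corank larger than~$H$ with probability at most $1/(4n)$.

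The same argument applies to row~$j$. So, with probability at least~$1/2$, every basis vector lies in the kernel of some $W(\alpha)$ of corank at most~$H$, and every dual vector lies in the kernel of some such $W(\alpha)'$.

Let $E_\kappa(\alpha)$ be the coefficient of $z^{\kappa-1}$ in the adjugate of $zI+W(\alpha)'W(\alpha)$. If $W(\alpha)$ has corank~$\kappa$, diagonalization shows that $E_\kappa(\alpha)$ is a positive multiple of the orthogonal projection onto its kernel. The vectors $\gamma(\theta):=(1,\theta,\dots,\theta^{n-1})'$ span~$\R^n$. Hence every kernel of dimension at most~$H$ lies in the image of
\[
(\alpha,\theta,\xi)\mapsto\sum_{\kappa,i=1}^H\xi_{\kappa i}E_\kappa(\alpha)\gamma(\theta_i).
\]
Let $\Phi$ be the sum of this map and the corresponding map for~$W'$, in separate variables.
\end{proof}

The second step rebuilds the basis from Krylov subspaces, as in the Lanczos process~\cite{lanczos}. This process breaks down at every missing edge, and the pieces are joined by a graph search.

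{\sl Proof of Thm.~\ref{t:alg}.}
Let $A$ be the mean of~$J$ over a rational cube in~$\Omega$. In a $k$-basis, an off-diagonal entry of~$A$ is zero iff the same entry of~$J$ vanishes identically.

Let $\Sigma\subseteq\overline\Omega$ be the union of the polyhedra generated by at most four of the given generators, at least one of which is a point. For every linear $L:\R^n\to\R^3$ we have $L\Sigma=L\overline\Omega$, by Carath\'eodory's theorem for cones in~$\R^4$. So a function of three linear forms that is nonnegative on~$\Sigma$ is nonnegative on~$\Omega$.

\noindent{\sl Step 1: a family of finite graphs.}
A point $\zeta\in\R^{4t}$ determines four vectors $u,v,y,z$ in the image of~$\Phi$. Put
\[
K:=A-vy'-uz',\quad F_p:=\Span\{u,\dots,K^{p-1}u\},
\]
with $F_0:=\{0\}$. We consider only those~$\zeta$ for which $F_n=\R^n$, and define a directed graph $\Gamma(\zeta)$.

A \emph{node of level} $i\in[1,n+1]$ is a vector $w\in K^{i-1}u+F_{i-1}$ in the image of~$\Phi$ such that $w,Kw,\dots,K^{n-i+1}w$ are dependent. Write $w=P(K)u$ with $P$ monic of degree $i-1$. Since $u$ is cyclic, the dependence implies that $P$ divides the characteristic polynomial of~$K$. So there are finitely many nodes. The only node of level~$1$ is~$u$, and the only node of level $n+1$ is~$0$.

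Let $w$ and $\tilde w$ be nodes of levels $i$ and $j+1$, where $i\le j$. There is an arc from $w$ to~$\tilde w$ if some $g$ in the image of~$\Phi$ satisfies the following four conditions.

(a) For every $p\in[i,j]$, the $n-p+1$ vectors
\[
K^rg\ \ (0\le r\le j-p),\qquad K^r\tilde w\ \ (0\le r<n-j)
\]
span a complement $G_p$ of~$F_{p-1}$. Denote by $e_p$ the projection of $K^{p-1}u$ onto $G_p$ along~$F_{p-1}$.

(b) $e_i=w$, and if $j=n$ then $e_n=v$.

For the remaining conditions put $e_p^\pm:=e_{p\pm1}$, except at the ends of $[i,j]$. There, $e_i^-:=\eps v$ if $i=1$ and $e_i^-:=0$ otherwise, while $e_j^+:=\eps u$ if $j=n$ and $e_j^+:=\tilde w$ otherwise.

(c) For every $p\in[i,j]$, each coefficient matrix of~$J$ maps $e_p$ into $\Span\{e_p^-,e_p,e_p^+\}$, and
\[
J(x)e_p\in\R_+e_p^-+\R e_p+\R_+e_p^+\quad\text{for all }x\in\Sigma.
\]

(d) One can write $Ae_p=\bar b_pe_p^-+\bar a_pe_p+\bar\ell_pe_p^+$ for $p\in[i,j]$, in such a way that either all $\bar\ell_p>0$, or $[i,j]=[1,n]$ and $\bar\ell_1,\dots,\bar\ell_{n-1},\bar b_2,\dots,\bar b_n>0$.

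\noindent{\sl Step 2: a path from level $1$ to level $n+1$ gives an irreducible $k$-basis.}
The arcs of the path supply vectors $e_p\in K^{p-1}u+F_{p-1}$, $p\in[1,n]$. These form a basis with $e_1=u$ and $e_n=v$. By (b) and~(c), Eq.~\eqref{eq:ring} holds for all~$x$, with $b_p,\ell_p\ge0$ on~$\Sigma$. The zero pattern in~\eqref{eq:ring} implies that each component of the transformed field depends on three coordinates. So does each $b_p$ and~$\ell_p$, and these are therefore nonnegative on~$\Omega$. Irreducibility follows from~(d).

\noindent{\sl Step 3: an irreducible $k$-basis gives such a path.}
Suppose that the event in Lemma~\ref{l:param} occurs for this basis. Arrange the basis as in Fact~\ref{f:types}, and scale it so that the subdiagonal entries of~$A$ equal one. Choose $\zeta$ so that $u=e_1$, $v=e_n$, and $K$ is $A$ with its two corner entries removed. This requires $y,z$ to be multiples of dual vectors, so it is possible. Then $F_p=\Span\{e_1,\dots,e_p\}$ and $K^{p-1}u\in e_p+F_{p-1}$.

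Split $[1,n]$ into intervals by starting a new one at each $p>1$ with $b_p\equiv0$. Let $[i,j]$ be one of them. The span of $e_i,\dots,e_n$ is $K$-invariant, so $e_i$ is a node of level~$i$. Take $g=e_j$, and $\tilde w=e_{j+1}$ if $j<n$ or $\tilde w=0$ if $j=n$. The iterates of~$\tilde w$ in~(a) span $e_{j+1},\dots,e_n$. The superdiagonal of~$K$ is positive inside $[i,j]$, so $G_p=\Span\{e_p,\dots,e_n\}$. Thus (a) returns the given basis vectors, and (b)--(d) hold.

\noindent{\sl Step 4: searching all the graphs.}
By Cramer's rule, the $e_p$ in~(a) are rational functions of polynomial size in a bounded number of parameters. Conditions (a)--(d) form a Boolean combination of polynomially many statements, each with a bounded number of quantified variables. Apply Fact~\ref{f:cad} to each statement, and then eliminate the parameters of~$g$. In polynomial time this gives formulas for the set $V_i$ of pairs $(\zeta,\omega)$ such that $\Phi(\omega)$ is a node of level~$i$, and for the sets of triples $(\zeta,\omega,\tilde\omega)$ that represent arcs.

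Decompose each $V_i$ into cylindrical cells, with $\zeta$ as the initial coordinates. A nonempty fiber of a cell over~$\zeta$ is connected, and $\Phi$ takes finitely many values on it. Hence it represents exactly one node of~$\Gamma(\zeta)$. For every pair of cells, compute the set of~$\zeta$ at which they represent two nodes joined by an arc. Then decompose $\R^{4t}$ compatibly with these polynomially many sets.

Over each cell of this last decomposition we have one fixed graph, of polynomial size, on the cells of the~$V_i$. It has a path from level~$1$ to level~$n+1$ iff $\Gamma(\zeta)$ does. Search each of these graphs, and return ``no'' if none has such a path. Otherwise take the sample point~$\zeta$, use Fact~\ref{f:cad} to find witnesses for each arc separately, and return the resulting vectors~$e_p$.~\hfill$\QED$

\subsection{Systems of unbounded defect}
Both hardness proofs use a simple way to fix some of the coordinates.

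\begin{Lemma}\label{l:pin}
Let $\Omega=\R^n$ and $k\in[1,n-1]$. Suppose that the only nonlinear term of~$f$ containing $x_i$ is a term $x_i^2$ in~$f_i$. Then in every $k$-basis one vector lies on the $x_i$-axis, and the others have $x_i=0$.
\end{Lemma}
\begin{proof}
Varying $x_i$ adds to~$J$ an arbitrary real multiple of the coordinate projection onto this axis. Off-diagonal entries in~$M_k$ cannot change sign, so the projection is diagonal in the $k$-basis.
\end{proof}

We next introduce a combinatorial problem. There are \emph{stations} $1,\dots,m$, and \emph{wires} with distinct integer heights. Each wire is \emph{live} on an interval of stations, and is either free, of type~$0$, or of type~$1$. A \emph{valuation} gives every wire a bit at each station where it is live. The bits must be non-increasing along a wire, and a wire of type $0$~[$1$] must be identically $0$~[$1$]. A station may carry one \emph{test}, consisting of four wires that are consecutive in height among those live there. The test is passed if their bits have an odd sum.

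\begin{Lemma}\label{l:wires}
It is NP-hard to decide whether some valuation passes all tests. This remains true when exactly the odd stations carry tests, every wire begins and ends at odd stations, and at least $k+2$ free wires are live everywhere.
\end{Lemma}
\begin{proof}
De Berg and Khosravi~\cite{dbk} proved that satisfiability is NP-complete for formulas given with the following planar drawing. The variables lie on a horizontal line. Each clause has at most three literals, all positive or all negative. It is drawn as a horizontal segment, above or below the line respectively, with vertical legs to its variables. List the clauses of each sign by increasing distance from the line. By planarity:

$(*)$ A variable strictly between the extreme variables of a clause occurs in no later clause of that sign.

Give each variable a free wire, with heights in the order of the line. For a positive clause on $x<y<z$, add a free wire $\hat x$ just above~$x$, and two successive equations
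\[
x\oplus\hat x=0,\qquad \hat x\oplus y\oplus z=1.
\]
Omit $y$ for a clause with two variables. For a clause with one variable use just $z=1$. A negative clause gets the same equations in reverse order, with all bits complemented. Place the equations at successive stations, first for the negative clauses in reverse order, and then for the positive clauses in order. A wire is live from its first equation to its last. By~$(*)$, the wires in each equation are consecutive among the live ones.

Suppose that a valuation satisfies the equations. Declare a variable true if it has bit~$1$ in an equation of a positive clause. Since $\hat x$ is non-increasing, every positive clause has a true variable. Symmetrically, every negative clause has a variable with bit~$0$ in one of its equations. That wire stays~$0$, so the variable is false.

Conversely, given a satisfying assignment, give every variable and its copies a constant bit. In the second equation of a positive clause, $\hat x$ and~$y$ are at their last station, by~$(*)$. Their bits may therefore be lowered there so as to leave exactly one~$1$. Negative clauses are symmetric.

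Finally, turn each equation into a test by inserting, just above its lowest wire, wires of types $0$ and~$1$ that are live at that station only. At least one is inserted, so the parity can be adjusted. Put a station without a test between successive stations, and add $k+2$ free wires on top.
\end{proof}

Fix such an instance. We encode it by polynomials. Let $p_i(s):=\prod(s-\lambda)$, over the heights~$\lambda$ of the wires live at~$i$. Define monic squarefree $R_1,\dots,R_{m+1}$ as follows. A wire of height~$\lambda$ that is live on $[i_0,i_1]$ contributes the factor $s-\lambda$ to~$R_i$ for $i\in[i_0,i_1+1]$, except that $i=i_0$ is omitted for type~$0$ and $i=i_1+1$ is omitted for type~$1$. Then $\deg R_i\ge k+2\ge4$. At a station~$i$ with a test, both $R_i$ and $R_{i+1}$ divide~$p_i$.

Collect the wires with bit~$1$ at station~$i$ in~$q_i$, and those with bit~$0$ in~$\tilde q_i$. Valuations then correspond exactly to monic factorizations $p_i=q_i\tilde q_i$ such that
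\begin{equation}\label{eq:div}
\tilde q_{i-1}q_i\mid R_i,\quad i\in[1,m+1],
\end{equation}
where $\tilde q_0=q_{m+1}:=1$.

Next define a monic $\chi_i$ of degree $d=\deg p_i$, coprime to~$p_i$. If there is no test at~$i$, its roots are $\lambda+\frac13$ for the roots $\lambda$ of~$p_i$. If the heights $\lambda_1<\dots<\lambda_4$ are tested, its roots are
\[
\lambda_1-\tfrac23,\quad\lambda_1-\tfrac13,\quad\lambda_4+\tfrac13,\quad\lambda_4+\tfrac23,
\]
together with $\lambda-\frac13$ for the roots $\lambda<\lambda_1$ of~$p_i$, and $\lambda+\frac13$ for the roots $\lambda>\lambda_4$.

A \emph{gap} is an open interval between consecutive roots of~$\chi_i$. At a test there are three special gaps: the \emph{test gap}, containing four roots of~$p_i$, and an \emph{empty gap} on each side of it. Every other gap contains one root of~$p_i$. Counting roots shows that $p_i/\chi_i<0$ on the empty gaps. Choose a rational $\sigma>0$ with $\sigma+p_i/\chi_i>0$ at the midpoints of all empty gaps, for all~$i$. By the intermediate value theorem, $p_i+\sigma\chi_i$ has a root in every gap other than the test gap.

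The next lemma connects parity with tridiagonal forms. For a rational function~$G$, let $\Res G$ be the coefficient of $1/s$ in its expansion at infinity.

\begin{Lemma}\label{l:gadget}
Let $p=p_i$ and $\chi=\chi_i$. Let $q,\tilde q$ be monic divisors of~$p$ with $q\tilde q=p\rho$ for a polynomial~$\rho$. On $\R[s]/(\chi\rho)$ define $BF:=\Res(F\tilde q/(\chi\rho))\,q$.

(i) Suppose that $\rho=1$ and that $q$ has an odd number of roots in the test gap, if there is one. Then there is a Jacobi sequence ending in~$\chi$, in whose basis $B$ vanishes above the superdiagonal. Each superdiagonal entry of~$B$ is $0$ or $(1+\sigma)b_j$, where $b_j$ is the corresponding entry of multiplication by~$s$.

(ii) Suppose that there is a test, that no tested height is a root of~$\rho$, and that $B$ is tridiagonal in the basis of a Jacobi sequence ending in~$\chi\rho$. Then $q$ has an odd number of roots in the test gap.
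\end{Lemma}
\begin{proof}
(i) Factor $p+\sigma\chi=u\tilde u$, where $u$ is monic, has one root in each gap that contains no root of~$q$, and has no other roots. Let $e:=\deg u\le d-1$. Then $w:=q/u \bmod\chi$ alternates on the roots of~$\chi$. Take the Jacobi sequence given by Fact~\ref{f:jac}. Modulo~$\chi$ we have $q=uw$ and $w\tilde q=\tilde u$, so
\[
B(s^rw)=\Res(s^r\tilde u/\chi)\,uw .
\]
The scalar factor is $0$ for $r<e-1$, and $1+\sigma$ for $r=e-1$. Also $uw\in s^ew+W_e$. Hence $BW_r\subseteq W_r$ for $r\ne e$, while on~$W_e$ the map~$B$ agrees with multiplication by $(1+\sigma)s$ modulo~$W_e$. The claim follows from~\eqref{eq:W}.

(ii) Let $D:=\deg(\chi\rho)$ and $w:=Q_{D-1}$. Let $\tilde u$ be the remainder of $w\tilde q$ modulo~$\chi\rho$. It is nonzero at the roots of~$\chi$. Write its degree as $D-1-e$. Then $B(s^ew)$ is a nonzero multiple of~$q$. Tridiagonality and~\eqref{eq:W} give $q\equiv uw$ modulo~$\chi\rho$, with $\deg u\le e+1$. Thus $u\tilde u\equiv p\rho$ and $\deg(u\tilde u)\le D$, so
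\[
u\tilde u=\rho\,(p+\kappa\chi)\quad\text{for some }\kappa\in\R.
\]

Since $\rho$ divides~$p$, it has no root in the special gaps. Their four endpoints are therefore consecutive roots of~$\chi\rho$, and $w$ alternates on them. Suppose that $q$ has an even number of roots in the test gap. Then $q$ has the same sign at these endpoints, so $u$ alternates on them. Hence $p+\kappa\chi$ has a root in each special gap.

But $p+\kappa\chi$ equals~$p$ at the roots of~$\chi$. Counting multiplicity, it has an even number of roots in each special gap, and an odd number in each of the other $d-4$ gaps. This gives at least $d+2$ roots of a nonzero polynomial of degree at most~$d$, a contradiction.
\end{proof}

{\sl Proof of Thm.~\ref{t:hard}.}
For $i\in[1,m+1]$ put
\[
\beta_i:=R_1\cdots R_i\prod_{j<i}\frac{\chi_j}{p_j},\qquad \nu_i:=\sum_{j\le i}\deg R_j.
\]
Let $X:=\beta_{m+1}$ and $N:=\nu_{m+1}$. Valuations exist if the tests are ignored. So~\eqref{eq:div} shows that $\beta_i$ is a monic polynomial of degree~$\nu_i$, and that $XR_{i+1}/\beta_{i+1}$ is a polynomial. On $V:=\R[s]/(X)$ we may therefore define, for $i\in[1,m]$,
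\[
c_i(F):=\Res\frac{FR_{i+1}}{\beta_{i+1}},\qquad B_iF:=c_i(F)\beta_i .
\]
Note that $c_i$ vanishes in degrees below $\nu_i-1$, and $c_i(s^{\nu_i-1})=1$. Let $A$ be multiplication by~$s$ on~$V$, and let $\delta:=1/(2+\sigma)$. Consider the system on $\R\times V\times\R$ given by
\begin{equation}\label{eq:hard}
\begin{aligned}
\dot\xi&=\xi^2+\eps\eta,\\
\dot F&=\xi\cdot1+AF+\delta\sum_{i=1}^m\big(c_i(F)^3-c_i(F)\big)\beta_i,\\
\dot\eta&=\eta^2+\Res(F/X).
\end{aligned}
\end{equation}
In the monomial basis of~$V$ this is a rational cubic system of dimension $N+2$, computable in polynomial time. The $V$-block of its Jacobian is $A+\sum_i\tau_iB_i$, with $\tau_i=\delta(3c_i(F)^2-1)$. The $c_i$ are independent, so $\tau$ takes every value with all $\tau_i\ge-\delta$. It suffices to prove the following two implications.

\noindent{\sl Step 1: a valuation that passes all tests gives an irreducible $k$-basis.}
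Put $r_i:=R_i/(\tilde q_{i-1}q_i)$ and $\Pi_i:=r_1\chi_1r_2\cdots\chi_{i-1}r_i$. Then
\[
X=\Pi_{m+1},\quad\beta_i=\Pi_iq_i,\quad c_i(\Pi_iF)=\Res(F\tilde q_i/\chi_i).
\]
Construct monic polynomials $P_0=1,\dots,P_N=X$, with $\deg P_j=j$, by passing through the factors $r_1,\chi_1,\dots,r_{m+1}$ in order. For~$r_i$, multiply by one linear factor at a time. For~$\chi_i$, use $\Pi_iQ_0,\dots,\Pi_iQ_d$, with the $Q_j$ from Lemma~\ref{l:gadget}(i).

Consider $A+\sum_i\tau_iB_i$ in the basis $P_0,\dots,P_{N-1}$. Comparing degrees shows that it vanishes below the subdiagonal, and that each subdiagonal entry is $1$ or $1+\tau_i>0$. The map $B_i$ sends $V$ into the ideal $(\Pi_i)$, and vanishes on $(\Pi_i\chi_i)$. Hence nonzero entries above the diagonal occur only within the diagonal block belonging to some~$\chi_i$, where only $A$ and~$B_i$ contribute. By Lemma~\ref{l:gadget}(i) they lie on the superdiagonal, and equal $b_j$ or $b_j(1+(1+\sigma)\tau_i)$. Both are positive.

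Place the unit vector of~$\xi$ before~$P_0$, and that of~$\eta$ after~$P_{N-1}$. Since $\Res(F/X)$ is the $P_{N-1}$-coordinate of~$F$, we obtain a $k$-basis of type~(C).

\noindent{\sl Step 2: any $k$-basis gives a valuation that passes all tests.}
By Lemma~\ref{l:pin}, the basis consists of vectors on the $\xi$- and $\eta$-axes and a basis of~$V$. The term $\eps\eta$ makes the first two cyclically adjacent. List the others in cyclic order, starting next to~$\xi$. The $V$-block is then tridiagonal, with opposite entries having a nonnegative product. The term $\xi\cdot1$ forces the first vector to be a multiple of~$1$.

Since $1$ is cyclic for~$A$, no subdiagonal entry of~$A$ vanishes. After rescaling, the basis of~$V$ thus consists of monic polynomials $P_0,\dots,P_{N-1}$. With $P_N=X$, they satisfy a recurrence~\eqref{eq:rec} with all $b_j\ge0$. Moreover, $\tau=0$ is an interior value and entries do not change sign. So an off-diagonal entry that vanishes for~$A$ also vanishes for every~$B_i$.

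Call $j$ a \emph{cut} if $j\in\{0,N\}$ or $b_j=0$. At a cut, $P_j$ divides all later members of the sequence, and $P_j,\dots,P_{N-1}$ span the ideal~$(P_j)$. Let $\alpha_i$ be the least index in the expansion of~$\beta_i$ in this basis. Let $\omega_i$ be the largest $j<N$ with $c_i(P_j)\ne0$. Let $\Pi_i$ be the polynomial~$P_j$ at the last cut $j\le\alpha_i$, and let $\tilde\Pi_i$ be the one at the first cut $j>\omega_i$. Define
\[
q_i:=\beta_i/\Pi_i,\qquad\tilde q_i:=\tilde\Pi_iR_{i+1}/\beta_{i+1}.
\]
Both are polynomials. For~$\tilde q_i$ this holds because $\Res(s^r\tilde q_i)=c_i(s^r\tilde\Pi_i)=0$ for all $r\ge0$.

We claim that they satisfy~\eqref{eq:div}. The entries $(\alpha_i,\nu_i-1)$ and $(\nu_i,\omega_i)$ of~$B_i$ are nonzero, so $\alpha_i\ge\nu_i-2$ and $\omega_i\le\nu_i+1$. As $\nu_{i+1}\ge\nu_i+4$, we get $r:=\alpha_{i+1}-\omega_i>0$ for $i<m$. If there were no cut in $[\omega_i+1,\alpha_{i+1}]$, then the least index in the expansion of $A^r\beta_{i+1}$ would be~$\omega_i$. This would give $c_i(A^r\beta_{i+1})\ne0$, whereas that number is $\Res(s^rR_{i+1})=0$.

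Hence $\tilde\Pi_i\mid\Pi_{i+1}$, and $\tilde q_iq_{i+1}=R_{i+1}\tilde\Pi_i/\Pi_{i+1}$ divides~$R_{i+1}$. The two end cases of~\eqref{eq:div} follow from $\beta_1=R_1$ and $\tilde\Pi_m\mid X$.

The definitions also give $q_i\tilde q_i\chi_i\Pi_i=p_i\tilde\Pi_i$. One of $\Pi_i,\tilde\Pi_i$ divides the other, and $\chi_i$ is coprime to~$p_i$. Therefore
\[
\tilde\Pi_i=\Pi_i\chi_i\rho_i,\qquad q_i\tilde q_i=p_i\rho_i
\]
for a polynomial~$\rho_i$. In particular, each wire live at~$i$ is a root of $q_i$ or of~$\tilde q_i$. Allow it bit~$1$ in the first case and bit~$0$ in the second. By~\eqref{eq:div}, every allowed choice is a valuation.

Suppose that station~$i$ carries a test. Then $q_i$ and~$\tilde q_i$ divide~$p_i$, and $\rho_i$ is their greatest common divisor. If a tested height is a root of~$\rho_i$, choose its bit so as to pass the test. Otherwise, observe that no cut lies strictly between those defining $\Pi_i$ and~$\tilde\Pi_i$. Such a cut~$j$ would satisfy $\alpha_i<j\le\omega_i$, so entry $(\alpha_i,\omega_i)$ would vanish for~$A$ but not for~$B_i$. The polynomials $P_j/\Pi_i$ between the two cuts thus form a Jacobi sequence ending in~$\chi_i\rho_i$. The map induced by~$B_i$ on $(\Pi_i)/(\tilde\Pi_i)\cong\R[s]/(\chi_i\rho_i)$ is tridiagonal, and is the map~$B$ of Lemma~\ref{l:gadget}. By part~(ii) of that lemma, the test is passed.

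Together with Lemma~\ref{l:wires}, the two steps prove both assertions.~\hfill$\QED$

\subsection{Cooperative and competitive systems}
{\sl Proof of Thm.~\ref{t:one}.}
Vavasis~\cite{vavasis} proved that the following form of exact nonnegative matrix factorization is NP-hard. Given rational $C\in\R^{m\times r}$ and $B\in\R^{r\times p}$ of rank~$r$, decide whether some nonsingular~$S$ satisfies $SB\ge0$ and $CS^{-1}\ge0$ entrywise. We may delete zero columns of~$B$ and zero rows of~$C$. Choose independent columns $b_1,\dots,b_r$ of~$B$ and independent rows $c_1,\dots,c_r$ of~$C$. Consider
\begin{align*}
\dot\xi_j&=\xi_j^2+\textstyle\sum_i\eta_i,&&j\in[1,p],\\
\dot z&=B\xi+\textstyle\sum_l(c_lz)^3b_l,\\
\dot\eta_i&=\eta_i^2+(Cz)_i,&&i\in[1,m].
\end{align*}
When all $\xi_j$, $\eta_i$ and $c_lz$ are nonzero, $J(x)-J(0)$ is nonsingular. So the defect is zero.

If $S$ exists, the Jacobian is Metzler in the coordinates $(\xi,Sz,\eta)$. The influence graph is strongly connected, because $SB$ and $CS^{-1}$ have no zero rows or columns, and every $\eta_i$ influences every~$\xi_j$.

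Conversely, by Lemma~\ref{l:pin} the coordinates of a $1$-basis are multiples of the $\xi_j$ and~$\eta_i$, together with~$Sz$ for some nonsingular~$S$. The edges $\eta_i\to\xi_j$ force all the multiples to have the same sign. Negating the whole basis if needed, they are positive. The Metzler condition then gives $SB\ge0$ and $CS^{-1}\ge0$.

Finally, negating every second vector turns a $1$-basis for~$f$ into an $(n-1)$-basis for~$-f$, and conversely. This preserves the influence graph.~\hfill$\QED$

\section{An application}\label{sec:app}
Consider the Lotka-Volterra system
\begin{equation}\label{eq:lv}
\dot x=\diag(x)(r+Ax)
\end{equation}
on the open positive orthant. The test in~\cite{source} depends on~$A$ but not on the growth rates~$r$. It is thus natural to ask for any change of coordinates, linear or not, that works for all~$r$. The next result reduces this question to Problem~\ref{prob}.

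\begin{Proposition}\label{p:nonlin}
Let $f$ be $C^1$, and let $\Psi$ be a $C^2$ diffeomorphism of~$\Omega$ onto an open set. Suppose that, for every constant $u\in\R^n$, the system $\dot x=f(x)+u$ has its Jacobian in~$M_k$ everywhere in the coordinates $z=\Psi(x)$. Then $f$ has a $k$-basis with the same influence graph.
\end{Proposition}
\begin{proof}
Let $H_i$ be the Hessian of~$\Psi_i$, and let $L^u$ have rows $(f+u)'H_i$. The transformed Jacobian is
\[
L^u(D\Psi)^{-1}+(D\Psi)J(D\Psi)^{-1}.
\]
Its off-diagonal entries are affine in~$u$ and do not change sign, so they do not depend on~$u$. The first term vanishes at $u=-f(x)$, and is therefore always diagonal. This says that every directional derivative of~$\nabla\Psi_i$ is parallel to~$\nabla\Psi_i$. Hence $\nabla\Psi_i$ has a constant direction, and $D\Psi(x)=\Lambda(x)T$ with $\Lambda(x)$ positive diagonal and $T$ constant. The off-diagonal entries above then have the signs of those of $TJ(x)T^{-1}$.
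\end{proof}

\begin{Corollary}
Fix~$h$. Given a rational~$A$ of corank at most~$h$ and $k\in[2,n-2]$, one can decide in randomized polynomial time whether a single $C^2$ change of coordinates makes~\eqref{eq:lv} $k$-cooperative, with a strongly connected influence graph, for all $r\in\R^n$. If so, one can find such a change of the form $z=T\log x$.
\end{Corollary}
\begin{proof}
For $y=\log x$ the system is $\dot y=r+A\exp(y)$, with Jacobian $A\diag(x)$. By Prop.~\ref{p:nonlin}, it suffices to look for an irreducible $k$-basis for these matrices. They are also the Jacobians of the quadratic field $\frac12A(x_1^2,\dots,x_n^2)'$ on the open orthant. Its defect is the corank of~$A$, so Thm.~\ref{t:alg} applies.
\end{proof}

\begin{Example}
Let
\[
A=\begin{bmatrix}-2&3&-1&-1\\1&-2&1&0\\0&1&-2&1\\0&0&1&-2\end{bmatrix}.
\]
The first species has three neighbors, so no signed permutation makes~\eqref{eq:lv} $2$-cooperative~\cite{source}. For $z_1=\log(x_1x_2)$ and $z_i=\log x_i$, $i\ge2$, the Jacobian is
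\[
\begin{bmatrix}-x_1&x_1+x_2&0&-x_4\\x_1&-x_1-2x_2&x_3&0\\0&x_2&-2x_3&x_4\\0&0&x_3&-2x_4\end{bmatrix}.
\]
It lies in~$M_2$, and the entries along the cycle $1\to2\to3\to4\to1$ never vanish. So, for every~$r$, the Poincar\'e-Bendixson property of~\cite{wm} holds for solutions that remain in a compact subset of the open orthant.
\end{Example}

\section{Conclusion}
Recognizing $k$-cooperativity up to a linear change of coordinates is NP-hard. For $2\le k\le n-2$ and strongly connected influence graphs, it can be done in randomized polynomial time for polynomial systems of bounded defect on polyhedra given by generators. For cooperative systems, bounding the defect does not help.

The exponent in Thm.~\ref{t:alg} is large and grows with the defect, so a practical algorithm remains to be found. We do not know whether strong connectivity can be dropped from that theorem, or whether the problems in Thm.~\ref{t:hard} belong to~NP.

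\end{document}
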